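# Selection Thresholds for Partially Functional Linear Regression in High Dimensions under Collinearity

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Scalar covariates recorded together with random curves can often be predicted almost perfectly from those curves. We study the partially functional linear model when the smallest eigenvalue of the joint covariance of the $p$ scalar covariates and the first $s$ standardized principal component scores may decay like $s^{-\theta}$. We assume a fixed number of densely observed curves, subGaussian design and errors, $o(n/\log p)$ nonzero scalar effects, and a scalar covariance matrix with eigenvalues at least $\kappa>0$. Eigenvalues and slope coefficients of the curves decay polynomially, with squared truncation bias $s^{-\nu}$, where $\nu>\theta$. The exponents and the noise level are treated as known.

We show that the costs of dimension and collinearity add rather than multiply. The smallest squared scalar effect that permits exact selection has minimax order $n^{-1}\log p+\{n^{-1}\log\min(n,p)\}^{1-\theta/\nu}$. When the errors are $N(0,\sigma^2)$ and the first term dominates, the threshold is $2\sigma^2\log p/(\kappa n)$, so the curves do not affect even its constant. Under these signal conditions we also obtain the threshold for selecting the curves and the estimation rates, with matching lower bounds; the bounds for the curves require at least two of them. The exact constant is attained by a subset search. A polynomial-time algorithm attains the same orders, under a stronger sparsity condition when $\theta>0$.

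*Some key words:* Collinearity, Functional linear regression, Minimax rate, Model selection, Principal components, Ultra-high dimension

## 1. INTRODUCTION

Regression of a scalar response on a random curve is an ill-posed problem, and the usual remedy is to retain a growing number of principal component scores; see Cai & Hall (2006) and Hall & Horowitz (2007). Later work has treated non-asymptotic bounds for principal component regression (Hucker & Wahl, 2022), selection among many curves (Guo et al., 2023) and discretely observed curves (Yan & Yao, 2026).

Shin (2009) added scalar covariates to the model. Kong et al. (2016) allowed several curves and $p$ scalar covariates, of which $q$ are relevant. Their Theorem 1 shows that a penalized least squares criterion has a local minimizer that selects the correct model and has squared error $O_p\{(q+s_n)/n\}$, where $s_n$ is the truncation level. It requires separated eigenvalues, very smooth slopes, and both $q$ and $\log p$ of smaller order than $n^{1/2}$. Fang et al. (2022) considered dependent observations, and Lv et al. (2023) derived minimax estimation rates for one curve and a sparse scalar part. The bound of Lv et al. (2023) for the scalar part is inversely proportional to the smallest eigenvalue of the covariance left after projecting the scalars on the curve. Nothing is left when a scalar covariate is a value of the curve. Kneip et al. (2016) studied this special structure for finitely many points of impact, but we know of no selection theory for general collinearity in high dimensions.

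For regression on scalars alone, Wainwright (2009) and Gao & Aragam (2025) studied exact selection under correlated designs. Roy et al. (2022) identified the threshold $2\sigma^2\log p/n$ for independent Gaussian covariates and $q=O(\log p)$. Conditions for correlated designs typically divide $\log p/n$ by a measure of conditioning. If $s$ scores leave a smallest eigenvalue $s^{-\theta}$ and a squared bias $s^{-\nu}$, a condition of that form asks for squared effects of order $\min_s s^\theta(\log p/n+s^{-\nu})\asymp(\log p/n)^{1-\theta/\nu}$.

In this work we show that much weaker effects can be selected. Under the subGaussian, decay, dense sampling and sparsity conditions of §3, and for $p\ge n$, the minimax order is $\log p/n+(\log n/n)^{1-\theta/\nu}$. For Gaussian errors we find the exact constant whenever the first term dominates. The reason is that the curves can impair only polynomially many scalar covariates, however large $p$ is. These can be found from the design and given a lighter penalty. We also determine the threshold for selecting the curves and the rates for all coefficients, with lower bounds for the curves when there are at least two. Even for $\theta=0$, the rates and the signal, smoothness and dimension requirements improve on those of Kong et al. (2016). Our estimator and design assumptions differ from theirs, and §3 gives the comparison.

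The closest idea is due to Kelner et al. (2023), who showed that a few small eigenvalues implicate only a limited set of coordinates and used this for prediction. Their set is computed from a known covariance, and its size bound is exponential in the sparsity. Ours is computed from the sample and has polynomial size, because a polynomial lower bound on the small eigenvalues is available here. Model-dependent penalties follow Barron et al. (1999), and our algorithm uses the multi-stage convex relaxation of Zhang (2013).

## 2. REGULARIZED REGRESSION WITH COLLINEAR PREDICTORS

### 2·1. *Principal components and collinearity*

Let $X_1,\ldots,X_d$ be centred random elements of $L^2(\mathcal T)$, where $\mathcal T$ is an interval, and let $Z\in\mathbb R^p$ be centred, with $p\ge2$. We have $n$ independent copies $(y_i,x_{i1},\ldots,x_{id},z_i)$ from
$$
Y=\sum_{j=1}^d\langle X_j,\beta_j\rangle+Z^{\rm T}\gamma+\epsilon. \tag{1}
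$$
Write $S=\{l:\gamma_l\ne0\}$, $q=|S|$ and $G=\{j:\beta_j\neq0\}$. A vector is $N$-sparse if it has at most $N$ nonzero entries.

The covariance operator $K_j$ of $X_j$ has eigenvalues $w_{j1}\ge w_{j2}\ge\cdots>0$ and orthonormal eigenfunctions $\phi_{jk}$, and $\beta_j=\sum_kb_{jk}\phi_{jk}$. The standardized scores are $\zeta_{jk}=w_{jk}^{-1/2}\langle X_j,\phi_{jk}\rangle$. Let $\Sigma={\rm cov}(Z)$, and let $\Sigma_s$ be the joint covariance matrix of $Z$ and $\{\zeta_{jk}:j\le d,\ k\le s\}$.

Three exponents describe the problem: $w_{jk}\asymp k^{-a}$, $|b_{jk}|\lesssim k^{-b}$ and $\lambda_{\min}(\Sigma_s)\gtrsim s^{-\theta}$. Truncation after $s$ scores leaves a squared bias of order at most $s^{-\nu}$, where $\nu=a+2b-1$. The customary non-collinear case is $\theta=0$.

The procedure uses reconstructed curves $\hat x_{ij}$, obtained for example by smoothing. Let $(\hat w_{jk},\hat\phi_{jk})$ be the eigenpairs of $\hat K_j=n^{-1}\sum_i\hat x_{ij}\otimes\hat x_{ij}$. Denote by $P_{js}$ and $\hat P_{js}$ the projections on the first $s$ true and estimated eigenfunctions. Let $\mathcal H_s$ be the set of $f=(f_1,\ldots,f_d)$ with $f_j=\hat P_{js}f_j$ for all $j$.

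### 2·2. *Selection and estimation*

Suppose that $0\le\theta<\nu$, and define
$$
h=\log\min(n,p),\qquad s_0=\lceil(n/h)^{1/\nu}\rceil,\qquad r_0=(h/n)^{1-\theta/\nu}. \tag{2}
$$
For $m=1,2$, put $\psi_m=\nu^2+m(\nu-\theta)/2$ and
$$
k_m=\lceil n^{(\nu-\theta)/\psi_m}\rceil,\qquad s_m=\lceil n^{\nu/\psi_m}\rceil,\qquad r_m=n^{-\nu(\nu-\theta)/\psi_m}. \tag{3}
$$
Then $k_m\le s_m=O(n^{1/\nu})$ and
$$
r_m\asymp k_m^{-\nu}\asymp s_m^{\theta-\nu}\asymp k_m^{m/2}s_m^\theta/n. \tag{4}
$$

Every fit is a principal component regression with a small ridge term. In $\mathbb R^n\oplus L^2(\mathcal T)^d$, let
$$
A(f,v)=n^{-1/2}\Big(\big(\textstyle\sum_j\langle\hat x_{ij},f_j\rangle+z_i^{\rm T}v\big)_{i\le n},\ f\Big),\qquad \bar y=n^{-1/2}(y,0),
$$
where $y=(y_1,\ldots,y_n)^{\rm T}$. For $T\subset\{1,\ldots,p\}$, the $(s,T)$-fit is the minimizer $(\tilde\beta,\tilde\gamma)$ in
$$
R_s(T)=\min\{\|\bar y-A(f,v)\|^2:f\in\mathcal H_s,\ {\rm supp}(v)\subset T\}. \tag{5}
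$$
Ties are resolved by any fixed rule. Choose a constant $\delta>0$, a sequence $\omega=\omega_n\to\infty$ that may grow arbitrarily slowly, and an integer $\bar q\ge\max(q,1)$. Put $N=\lceil(n\bar q/\log p)^{1/2}\rceil$.

*Step* 1. Among all sets $B$ of $\min(p,n^3)$ scalar covariates, take one that admits the largest constant $\varphi\in[0,\infty]$ in
$$
\|A(f,v)\|^2\ge\varphi\sum_{l\notin B}v_l^2\qquad(f\in\mathcal H_{s_0};\ v\ \text{is } N\text{-sparse}). \tag{6}
$$
This choice does not involve the responses. Let $\hat S$ minimize, over $|T|\le\bar q$,
$$
R_{s_0}(T)+\sum_{l\in T}\lambda_l^2,\qquad \lambda_l^2=\frac{\omega h}{n}+(2+\delta)\frac{\sigma^2\log p}{n}I(l\notin B). \tag{7}
$$
Here $\sigma^2$ is the subGaussian parameter of the errors.

*Step* 2. Compute the $(s_1,\hat S)$-fit. The vector $(\hat w_{jk}^{1/2}\langle\tilde\beta_j,\hat\phi_{jk}\rangle)_{k\le k_1}$ has the form $W_jy$ for a $k_1\times n$ matrix $W_j$. With $\hat\sigma^2=nR_{s_1}(\hat S)/(n-|\hat S|)$, set
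$$
Q_j=\|W_jy\|^2-\hat\sigma^2{\rm tr}(W_j^{\rm T}W_j),\qquad \hat G=\{j:Q_j>\omega r_1\}.
$$

*Step* 3. Compute the $(s_2,\hat S)$-fit. Put $\hat\beta_j=\hat P_{jk_2}\tilde\beta_j$ for $j\in\hat G$, and $\hat\beta_j=0$ otherwise. If $1\le|\hat S|\le k_2$, take $\hat\gamma$ from the $(s,\hat S)$-fit with $s=\lceil(n/|\hat S|)^{1/\nu}\rceil$. Otherwise obtain $\hat\gamma$ by regressing $y_i-\sum_j\langle\hat x_{ij},\hat\beta_j\rangle$ on the covariates in $\hat S$. Entries outside $\hat S$ are zero.

Steps 2 and 3 fit $s_m$ scores but retain only $k_m$. The additional scores control the bias that collinearity would pass to the leading coefficients, and discarding them afterwards controls the variance. The two levels agree when $\theta=0$.

### 2·3. *Algorithm and tuning*

Step 1 is combinatorial, so we give a polynomial-time replacement. Write $\bar z_l=A(0,\iota_l)$, where $\iota_l$ is the $l$th coordinate vector. For the truncation level in use, here $s_0$, let $\Pi_T$ be the projection on
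$$
\mathcal V_T=\{A(f,v):f\in\mathcal H_s,\ {\rm supp}(v)\subset T\},
$$
and let $\Pi_T^0$ be the projection on the span of $\{\bar z_l:l\in T\}$. Put
$$
\chi=\bar qs_0\log n\log p/n,\qquad t=\chi^{1/2}/\bar q,\qquad\lambda=(\omega\log p/n)^{1/2}.
$$

1. Start from $B=\emptyset$. If $\theta>0$, add to $B$ an index $l$ with $\|(\Pi_B-\Pi_B^0)\bar z_l\|^2>t$, and repeat until there is none.
2. Let $\tilde y=(I-\Pi_B)\bar y$, and let $\tilde Z$ have columns $(I-\Pi_B)\bar z_l$, $l\notin B$. Starting from $F_0=\emptyset$, compute for $i=1,\ldots,\lceil\log_2\bar q\rceil+1$
$$
v^{(i)}\in\arg\min_v\Big\{\tfrac12\|\tilde y-\tilde Zv\|^2+\lambda\sum_{l\notin F_{i-1}}|v_l|\Big\},\qquad F_i=\{l:|v_l^{(i)}|>\omega^{1/4}\lambda\}.
$$
Call the last set $F$.
3. Compute the $(s_0,B\cup F)$-fit and return $\hat S=F\cup\{l\in B:\tilde\gamma_l^2>\omega r_0\}$.

The algorithm needs at most $p$ greedy additions and $\lceil\log_2\bar q\rceil+1$ convex quadratic programs. We treat $\nu$, $\theta$ and $\sigma$ as known. Step 1 of §2·2 itself uses no information about the degree of collinearity.

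## 3. ASYMPTOTIC PROPERTIES

The constants $d$, $a>1$, $b>1/2$, $\theta\ge0$, $L\ge1$, $\kappa\in(0,1]$ and $\sigma>0$ are fixed. Everything else may change with $n$. For the curves and slopes we assume

(C1) $L^{-1}k^{-a}\le w_{jk}\le Lk^{-a}$ and $|b_{jk}|\le Lk^{-b}$ for all $j$ and $k$.

Eigenvalues may be tied. The design is jointly subGaussian, and the scalar covariates are not collinear among themselves:

(C2) $E\exp(U)\le\exp\{LE(U^2)\}$ for every $U=\sum_j\langle X_j,f_j\rangle+Z^{\rm T}v$; moreover $\Sigma_{ll}\le1$ for all $l$, and $\lambda_{\min}(\Sigma)\ge\kappa$.

The largest eigenvalue of $\Sigma$ is unrestricted. Collinearity involving the curves may grow polynomially:

(C3) $\lambda_{\min}(\Sigma_s)\ge L^{-1}s^{-\theta}$ for all $s\ge1$.

For the errors and the reconstructed curves we require

(C4) the $\epsilon_i$ are independent and identically distributed, independent of $\{x_{ij},\hat x_{ij},z_i\}$, and $E\exp(u\epsilon_i)\le\exp(\sigma^2u^2/2)$ for all $u$;

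(C5) $\sum_{i,j}\|\hat x_{ij}-x_{ij}\|^2=o_p(1)$.

Condition (C5) holds for fully observed curves. It also holds for a smoother with mean integrated squared error $O(M^{-4/5})$ from $M\gg n^{5/4}$ measurements per curve. The only restriction on the dimensions is

(C6) $\bar q\log p=o(n)$.

**THEOREM 1.** *Suppose that* (C1)–(C6) *hold with $\theta<\nu$, and that*
$$
\min_{l\in S}\gamma_l^2\ge(2+2\delta)\frac{\sigma^2\log p}{\kappa n}+\omega^2r_0,\qquad \min_{j\in G}\|K_j^{1/2}\beta_j\|^2\ge\omega^2r_1. \tag{8}
$$
*Then the estimator of* §2·2 *satisfies ${\rm pr}(\hat S=S,\hat G=G)\to1$ and*
$$
\begin{gathered}
\|\hat\gamma-\gamma\|^2=O_p\Big[\frac qn+\Big\{\frac{\min(q,k_2)}n\Big\}^{1-\theta/\nu}\Big],\\
\sum_j\|K_j^{1/2}(\hat\beta_j-\beta_j)\|^2=O_p(r_2),\qquad \sum_j\|\hat\beta_j-\beta_j\|^2=O_p(k_2^{1-2b}).
\end{gathered} \tag{9}
$$

For $\theta=0$ the three rates are $q/n$, $n^{-(a+2b-1)/(a+2b)}$ and $n^{-(2b-1)/(a+2b)}$. The last is the rate of Hall & Horowitz (2007) for one curve without scalar covariates. Kong et al. (2016) obtain $(q+s_n)/n$ for the scalar and standardized score coefficients, and $s_n^a(q+s_n)/n$ for the slopes, with $s_n\gg n^{1/(2b-1)}$. They require:

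- eigenvalue gaps and $b>\max(a+3/2,a/2+5/2)$;
- $q=o(n^{1/2}s_n^{-a/2-1})$ and $\log p=O(n^\alpha)$ with $\alpha<1/2$;
- $\min_{l\in S}\gamma_l^2\gg n^{2\alpha-1}+(q+s_n)/n$.

None of these is needed here, and Theorem 1 concerns a specified estimator rather than some local minimizer. In exchange, we use an upper bound on $w_{jk}$, joint subGaussianity, and eigenvalue bounds over all $p$ covariates. Our losses compare functions, since individual score coefficients are not identified when eigenvalues are tied.

Theorem 2 shows that the same orders can be reached in polynomial time.

**THEOREM 2.** *Suppose that* (C1)–(C6) *hold with $\theta<\nu$. If $\theta>0$, suppose also that $\bar qs_0\log n\log p=o(n)$. Assume the second condition in* (8) *and $\min_{l\in S}\gamma_l^2\ge\omega^2(\log p/n+r_0)$. Then the conclusions of Theorem* 1 *hold when Step* 1 *is replaced by the algorithm of* §2·3.

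For the lower bounds, consider models with Gaussian design satisfying (C1)–(C3), fully observed curves, independent $N(0,\sigma^2)$ errors and at most $q$ nonzero scalar effects. Let $\mathcal P(u_0,u_1)$ contain those for which $\gamma_l^2\ge u_0$ for $l\in S$ and $\|K_j^{1/2}\beta_j\|^2\ge u_1$ for $j\in G$.

**THEOREM 3.** *Let $p\to\infty$, $1\le q\le p$, $q\log p=o(n)$, $L\ge\max(2^{\theta+1},1/\kappa)$ and $0<\delta<2$. There is a constant $c>0$ such that the following hold for every sequence of estimators.*

(i) *If $\theta<\nu$ and $u_0=\max\{(2-\delta)\sigma^2\log p/(\kappa n),\,cr_0\}$, then $\inf_{\mathcal P(u_0,1)}{\rm pr}(\hat S=S)\to0$.*

(ii) *If $\theta<\nu$ and $d\ge2$, then $\sup_{\mathcal P(1,cr_1)}{\rm pr}(\hat G\ne G)\ge1/4$ for large $n$.*

(iii) *If $\theta<\nu$ and $n$ is large, each loss in* (9) *is at least $c$ times its stated rate with probability at least $1/7$ under some model in $\mathcal P(1,1)$. For the two slope losses we assume $d\ge2$.*

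(iv) *If $\theta\ge\nu$, then $\liminf_n\sup_{\mathcal P(c,1)}{\rm pr}(\hat S\ne S)\ge1/2$.*

Since $\omega$ may diverge arbitrarily slowly, the orders in (8) and (9) are minimax over these classes, and the restriction $\theta<\nu$ cannot be removed. If $r_0=o(\log p/n)$, the scalar threshold is $2\sigma^2\log p/(\kappa n)$, including the constant. It involves only the marginal covariance of $Z$, even though the covariance of $Z$ given the curves may be singular.

In particular, let $\log p=n^\alpha$ with $0<\alpha<1$. For $\alpha>\theta/\nu$ the threshold is $2\sigma^2n^{\alpha-1}/\kappa$, and collinearity with the curves has no first-order cost. For $\alpha\le\theta/\nu$ it has order $(\log n/n)^{1-\theta/\nu}$, which does not depend on $\alpha$.

## 4. EXAMPLES

Let $X_1$ be Brownian motion on $[0,1]$, so that $w_{1k}=\{(k-1/2)\pi\}^{-2}$. Let $Z_1=X_1(1)$, and let the other scalar covariates be independent standard normal variables, independent of $X_1$. Then $\kappa=1$ and ${\rm cov}(Z_1,\zeta_{1k})^2=2w_{1k}$, which gives
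$$
\lambda_{\min}(\Sigma_s)=1-\Big(1-2\sum_{k>s}w_{1k}\Big)^{1/2}\asymp s^{-1}.
$$
Thus $a=2$ and $\theta=1$, although $Z_1$ is an exact function of the curve. Take $b=1$ and $\log p=n^{2/5}$. Theorem 1 then selects squared effects just above $2\sigma^2n^{-3/5}$, whereas $(\log p/n)^{1-\theta/\nu}=n^{-2/5}$.

Next let $X_1$ and $X_2$ be the stretches of one Brownian path over $[0,1]$ and $[1,2]$, with $Z$ standard normal and independent of the path. The operator $K_2$ is a rank-one perturbation of $K_1$, so again $a=2$. Any linear functional of $X_2$ is a multiple of $X_1(1)$ plus a variable independent of $X_1$. Its correlation with a combination of the first $s$ scores of $X_1$ is therefore at most $(1-2\sum_{k>s}w_{1k})^{1/2}$, and (C3) holds with $\theta=1$. It fails with $\theta=0$, because $X_1(1)=X_2(0)$ lies in the closed span of both sets of scores. For $b=1$ we obtain $r_1=n^{-3/5}$ and $r_2=n^{-6/11}$.

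Theorem 3 concerns the whole class (C1)–(C3). We do not claim that these two designs are least favourable.

## 5. POTENTIAL EXTENSIONS

One open question is computational. We do not know whether the constant in (8), or the full range (C6) when $\theta>0$, can be reached in polynomial time. Another is the choice of truncation levels when $\nu$ and $\theta$ are unknown. Sparsely observed curves and a diverging number of curves also lie outside the present results.

## APPENDIX: PROOFS

### A·1. *Auxiliary lemmas*

The design is the collection $\{x_{ij},\hat x_{ij},z_i\}$. Positive constants $c$ and $C$ may change between occurrences and may depend on the fixed constants, including a small number $\eta$ chosen below. "With high probability" means with probability tending to one. Write $\langle X,f\rangle=\sum_j\langle X_j,f_j\rangle$. We use two published inequalities.

(F1) Consider $n$ independent copies of a centred element of a separable Hilbert space that is subGaussian as in (C2), and whose covariance has norm at most 1 and trace at most $r$. If $x\ge1$ and $r+x\le n$, the sample covariance is within $C\{(r+x)/n\}^{1/2}$ of the covariance in operator norm, with probability at least $1-e^{-x}$ (Koltchinskii & Lounici, 2017, Theorem 9).

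(F2) Under (C4), if $M$ is fixed with $0\preceq M\preceq I$ and ${\rm tr}(M)\le r$, the error vector satisfies $\epsilon^{\rm T}M\epsilon\le\sigma^2\{r+2(rx)^{1/2}+2x\}$ with probability at least $1-e^{-x}$ (Hsu et al., 2012, Theorem 2.1).

In Lemmas 1 and 2, $N\ge1$ is any sequence with $N\log p=o(n)$.

**LEMMA 1.** *Uniformly over $f\in L^2(\mathcal T)^d$ and $N$-sparse $v$,*
$$
\|A(f,v)\|^2=\{1+o_p(1)\}\big\{E(\langle X,f\rangle+Z^{\rm T}v)^2+\|f\|^2/n\big\}.
$$

*Proof.* Fix $T$ with $|T|=\min(N,p)$. Let $D_T$ be the operator of the quadratic form on the right, restricted to ${\rm supp}(v)\subset T$. It has a bounded inverse by (C2), and the covariance of $D_T^{-1/2}(X,Z_T)$ has norm at most 1.

The covariance of $X$ is at most $d\bigoplus_jK_j$, so its eigenvalues satisfy $\mu_k\le Ck^{-a}$. Compute the trace in a $D_T$-orthonormal basis that contains a basis of the subspace $v=0$. This bounds it by
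$$
|T|+\sum_k\mu_k/(\mu_k+n^{-1})\le N+Cn^{1/a}=o(n).
$$
Apply (F1) with $x=N\log p+n^{1/2}$ and sum over the at most $p^N$ sets $T$. This proves the claim for the true curves. By (C5), replacing them by $\hat x_{ij}$ changes $\|A(f,v)\|$ by at most $o_p(1)n^{-1/2}\|f\|$. ∎

**LEMMA 2.** *Let $s\to\infty$ with $s=O(n^{1/\nu})$, and let $s^+=\lceil4L^2\rceil s$. Let $\Omega$ be the covariance of the residual of $Z$ after linear projection on $\{\zeta_{jk}:j\le d,\ k\le s^+\}$. For fixed $\eta>0$, with high probability,*
$$
\hat w_{js}\ge cs^{-a},\qquad\|\hat K_j^{1/2}(I-\hat P_{js})\beta_j\|^2\le Cs^{-\nu},\qquad\|(I-\hat P_{js})\beta_j\|^2\le Cs^{1-2b}, \tag{10}
$$
*and, for all $f\in\mathcal H_s$ and $N$-sparse $v$,*
$$
\|A(f,v)\|^2\ge cs^{-\theta}\Big(\sum_j\|\hat K_j^{1/2}f_j\|^2+\|f\|^2/n+\|v\|^2\Big), \tag{11}
$$
$$
\|A(f,v)\|^2\ge(1-\eta)v^{\rm T}\Omega v. \tag{12}
$$

*Proof.* Omit $j$, put $\mu=s^{-a}$, and let
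$$
\Delta=\|(K+\mu)^{-1/2}(\hat K-K)(K+\mu)^{-1/2}\|.
$$
Since $a<\nu$, we have $n\mu\to\infty$. For the true curves, (F1) gives $\Delta=O_p\{(s/n)^{1/2}\}$, because ${\rm tr}\{K(K+\mu)^{-1}\}\le Cs$. The map $g\mapsto n^{-1/2}(\langle x_i,(K+\mu)^{-1/2}g\rangle)_{i\le n}$ has norm $O_p(1)$, and by (C5) reconstruction changes it by $o_p\{(n\mu)^{-1/2}\}$. As $a>1$, it follows that $\Delta^2=o_p(s^a/n)=o_p(1)$.

Hence $K+\mu\preceq2(\hat K+\mu)$ with high probability. Lemma 1 and the min–max principle also give $w_k/2\le\hat w_k\le2w_k$ for $k\le s+1$, which proves the first part of (10).

We now use a relative form of the argument of Davis & Kahan (1970). Let $s^-=\lfloor s/\lceil4L^2\rceil\rfloor$, and take $(\Lambda,P,\Lambda',Q,\tau)$ to be either
$$
(K,\ P_{s^-},\ \hat K,\ I-\hat P_s,\ 2L\mu)\quad\text{or}\quad(\hat K,\ \hat P_s,\ K,\ I-P_{s^+},\ \mu/(4L)).
$$
In both cases $\Lambda\succeq2\tau$ on the range of $P$, and $\Lambda'\preceq\tau$ on the range of $Q$. Let $\Lambda^-$ be the inverse of $\Lambda$ on the range of $P$, extended by zero. Then
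$$
QP=Q(\Lambda-\Lambda')\Lambda^-+(\Lambda'Q)(QP)\Lambda^-.
$$
The last term has norm at most $\|QP\|/2$. Therefore
$$
\|QP\|\le2\Delta\,\|Q(K+\mu)^{1/2}\|\,\|(K+\mu)^{1/2}\Lambda^-\|\le C\Delta,
$$
since the last two norms are at most $C\mu^{1/2}$ and $C\mu^{-1/2}$. We have shown that
$$
\|(I-\hat P_s)P_{s^-}\|^2+\|(I-P_{s^+})\hat P_s\|^2=o_p(s^a/n). \tag{13}
$$

Split $\beta=P_{s^-}\beta+g$. By (13), the first part contributes $o_p(1/n)$ and $o_p(s^a/n)$ to the two squared norms in (10). For the second part, (C1) and Lemma 1 give
$$
\|g\|^2\le Cs^{1-2b},\qquad\|\hat K^{1/2}g\|^2\le2\|K^{1/2}g\|^2+C/n\le Cs^{-\nu}.
$$
Since $1/n\le Cs^{-\nu}$ and $a-\nu=1-2b$, (10) follows.

For $f\in\mathcal H_s$, put $f_j^+=P_{js^+}f_j$. By (13), $\|K_j^{1/2}(f_j-f_j^+)\|=o_p(n^{-1/2})\|f_j\|$ uniformly. Lemma 1 and the triangle inequality then give
$$
\|A(f,v)\|^2=\{1+o_p(1)\}\big\{E(\langle X,f^+\rangle+Z^{\rm T}v)^2+\|f\|^2/n\big\}.
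$$
The expectation is at least $v^{\rm T}\Omega v$, which proves (12). By (C3) it is also at least $cs^{-\theta}(\sum_j\|K_j^{1/2}f_j^+\|^2+\|v\|^2)$. The same display, applied to a single component, gives $\|\hat K_j^{1/2}f_j\|^2\le2\|K_j^{1/2}f_j^+\|^2+2\|f_j\|^2/n$. This proves (11). ∎

Lemma 2 applies to every truncation level in §2·2, with $q$ in place of $|\hat S|$. At level $s$, put $\bar\mu=A\{(\hat P_{js}\beta_j)_j,\gamma\}\in\mathcal V_S$ and $\bar\epsilon=n^{-1/2}(\epsilon,0)$. By (10) and (C5),
$$
\bar y=\bar\mu+e,\qquad e=\bar u+\bar\epsilon,\qquad\|\bar u\|^2\le Cs^{-\nu} \tag{14}
$$
with high probability, where $\bar u$ does not depend on the errors.

**LEMMA 3.** *For fixed $\eta>0$, the set $B$ of Step* 1 *satisfies* (6) *with $\varphi=(1-\eta)\kappa$, with high probability.*

*Proof.* We may assume $p>n^3$. Take $s=s_0$ in Lemma 2 and put
$$
H=\Omega^{-1}-\Sigma^{-1}=\Omega^{-1}(\Sigma-\Omega)\Sigma^{-1}.
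$$
This matrix is positive semidefinite and has rank at most $ds^+$. Its norm is at most $L(s^+)^\theta$ by (C3). Thus ${\rm tr}(H)\le Cs_0^{1+\theta}=o(n^2)$, because $\nu>\max(1,\theta)$.

Let $B_0$ index the $n^3$ largest diagonal entries of $H$. All remaining diagonal entries are $o(1/n)$. For $N$-sparse $v$, let $v'$ agree with $v$ outside $B_0$ and vanish on $B_0$. Since $N\le n$ for large $n$,
$$
v'^{\rm T}\Omega^{-1}v'\le\Big(\kappa^{-1}+\sum_{l\in{\rm supp}(v')}H_{ll}\Big)\|v'\|^2\le\{\kappa^{-1}+o(1)\}\|v'\|^2.
$$
By the Cauchy–Schwarz inequality, $\|v'\|^4=(v'^{\rm T}v)^2\le(v'^{\rm T}\Omega^{-1}v')(v^{\rm T}\Omega v)$. Hence $v^{\rm T}\Omega v\ge\{\kappa-o(1)\}\|v'\|^2$. By (12) with $\eta/2$, the set $B_0$ admits the stated constant. So does $B$, which maximizes it. ∎

### A·2. *Proof of Theorem* 1

We condition on a design for which the preceding bounds hold.

*Selection of the scalar covariates.* Take $s=s_0$, and fix $\eta\in(0,1/2)$ so small that
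$$
(1+\eta)(2+\eta)\le2+\delta\le(1-2\eta)(1-\eta)(2+2\delta).
$$
Let $P$ be a projection of rank at most $r$ that does not depend on the errors. By (F2) and (14), with probability at least $1-e^{-x}$,
$$
n\|Pe\|^2\le(2+\eta)\sigma^2x+C(r+h). \tag{15}
$$
Apply Lemma 3 with $\eta/2$, and average it with (11) using weights $1-\eta/2$ and $\eta/2$. For $f\in\mathcal H_s$ and $N$-sparse $v$, this gives
$$
\|A(f,v)\|^2\ge\sum_l\kappa_lv_l^2,\qquad\kappa_l=(1-\eta)\kappa\ \ (l\notin B),\qquad\kappa_l=cs^{-\theta}\ \ (l\in B). \tag{16}
$$

For nonempty $M\subset S$, put $\Delta_M^2=\sum_{l\in M}\kappa_l\gamma_l^2$. If $J\supset S$ and $|J|\le N$, then (16) shows that
$$
A(f,v)\mapsto\sum_{l\in M}\kappa_l\gamma_lv_l
$$
is a well-defined linear functional on $\mathcal V_J$ of norm at most $\Delta_M$. Let $g_J\in\mathcal V_J$ represent it. For $J\subset J'$ we have $\Pi_Jg_{J'}=g_J$, and hence $\|g_{J'}-g_J\|^2=\|g_{J'}\|^2-\|g_J\|^2$.

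We make this representer nearly independent of the competing model by an energy increment argument, as used for regularity lemmas (Frieze & Kannan, 1999). Start from $J=S$. Whenever some $T$ with $|T|\le\bar q$ has $\|g_{J\cup T}-g_J\|>\eta\Delta_M$, replace $J$ by $J\cup T$. Since $\|g_J\|\le\Delta_M$, there are at most $\eta^{-2}$ replacements. All sets involved have size at most $(\eta^{-2}+2)\bar q$, which is below $N$ for large $n$ by (C6). We obtain a set $J$, depending on $M$ but not on the errors, with
$$
\|g_{J\cup T}-g_J\|\le\eta\Delta_M\qquad(|T|\le\bar q). \tag{17}
$$

Consider $T\neq S$ with $|T|\le\bar q$, and put $M=S\setminus T$ and $F=T\setminus S$. Let $g=g_{J\cup T}$; if $M$ is empty, set $g=g_J=0$ and $\Delta_M=0$. Then $g\perp\mathcal V_T$, $\langle g,\bar\mu\rangle=\Delta_M^2$ and $\|g\|\le\Delta_M$. Let $\Pi'$ be the projection on $\mathcal V_{S\cup T}+{\rm span}(g)$. For every $u\in\mathcal V_T$,
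$$
\|\bar y-u\|^2=\|\bar y-u-g\|^2+2\langle g,\bar y\rangle-\|g\|^2\ge\|(I-\Pi')e\|^2+\Delta_M^2+2\langle g,e\rangle.
$$
Also $R_s(S)=\|(I-\Pi')e\|^2+\|(\Pi'-\Pi_S)e\|^2$.

Let $\xi_1$ and $\xi_2$ be the lengths of the projections of $e$ on $g_J$ and on $g-g_J$, and let $\xi_3=\|(\Pi'-\Pi_S)e\|$. By (17), $|\langle g,e\rangle|\le\Delta_M(\xi_1+\eta\xi_2)$. Therefore
$$
R_s(T)-R_s(S)\ge(1-2\eta)\Delta_M^2-\xi_1^2/\eta-\eta\xi_2^2-\xi_3^2. \tag{18}
$$
The projection defining $\xi_3$ has rank at most $|F|+1$, and $\xi_1$ depends on $T$ only through $M$.

Put $x_l=\omega^{1/2}h+I(l\notin B\cup S)\log p$. Since $|B\cup S|\le2e^{3h}$ and $h\ge\log2$, we have $\sum_le^{-x_l}\to0$. Consequently
$$
\sum_{T\ne S}\exp\Big(-\sum_{l\in M\cup F}x_l\Big)\le\exp\Big(\sum_le^{-x_l}\Big)-1\to0.
$$
Apply (15) to $\xi_2$ and $\xi_3$ with $x=\sum_{l\in M\cup F}x_l$, taking a union over $T$. Apply it to $\xi_1$ with $x=\sum_{l\in M}x_l$, taking a union over $M$ only. With high probability, for all $T$,
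$$
n\xi_1^2\le C\omega^{1/2}h|M|,\qquad n\max(\xi_2^2,\xi_3^2)\le(2+\eta)\sigma^2|F\setminus B|\log p+C\omega^{1/2}h(|M|+|F|).
$$
By (18) and the choice of $\eta$, the criterion (7) at $T$ exceeds its value at $S$ by at least
$$
\sum_{l\in M}\big\{(1-2\eta)\kappa_l\gamma_l^2-\lambda_l^2-C\omega^{1/2}h/n\big\}+|F|(\omega-C\omega^{1/2})h/n.
$$
Since $s_0^{-\theta}r_0\asymp h/n$, condition (8) gives
$$
(1-2\eta)\kappa_l\gamma_l^2\ge(2+\delta)\sigma^2I(l\notin B)\log p/n+c\omega^2h/n\qquad(l\in S).
$$
The excess is therefore positive for large $n$, and ${\rm pr}(\hat S=S)\to1$. It remains to analyse Steps 2 and 3 with the nonrandom set $S$ in place of $\hat S$.

*Selection of the curves.* For the $(s,S)$-fit and $k\le s$, (11) shows that the linear map $\bar y\mapsto\hat K_j^{1/2}\hat P_{jk}\tilde\beta_j$ has squared norm at most $Cs^\theta$. Its rank is at most $k$. Write its value, in the coordinates $\hat\phi_{j1},\ldots,\hat\phi_{jk}$, as $W_jy$. By (14),
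$$
W_jy=m_j+W_j\epsilon,\qquad\|W_j\|^2\le Cs^\theta/n,\qquad\|m_j-\hat K_j^{1/2}\hat P_{jk}\beta_j\|^2\le Cs^{\theta-\nu}, \tag{19}
$$
where $m_j$ does not depend on the errors.

Take $(k,s)=(k_1,s_1)$ and let $\sigma_0^2={\rm var}(\epsilon_1)$. For symmetric $M$, ${\rm var}(\epsilon^{\rm T}M\epsilon)\le C\,{\rm tr}(M^2)$. Thus
$$
\|(I-\Pi_S^0)\bar\epsilon\|^2=\sigma_0^2(n-q)/n+O_p(n^{-1/2}),
$$
while $\|(\Pi_S-\Pi_S^0)\bar\epsilon\|^2=O_p(s/n)$. The bias $\bar u$ changes $R_s(S)$ by $O_p(s^{-\nu}+n^{-1})$. Hence
$$
\hat\sigma^2-\sigma_0^2=O_p(n^{-1/2}+s/n+s^{-\nu})=O_p(k^{-1/2}),
$$
because $s\le s^\nu\asymp nk^{-1/2}$ and $k\le n$. The variance bound, (19) and (4) now give
$$
\|W_j\epsilon\|^2-\hat\sigma^2{\rm tr}(W_j^{\rm T}W_j)=O_p(k^{1/2}s^\theta/n)=O_p(r_1).
$$
Moreover $2|m_j^{\rm T}W_j\epsilon|\le\|m_j\|^2/2+O_p(s^\theta/n)$. It follows that
$$
\|m_j\|^2/2-O_p(r_1)\le Q_j\le2\|m_j\|^2+O_p(r_1).
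$$
If $j\notin G$, then $\|m_j\|^2\le Cr_1$. If $j\in G$, then (19), (10) at level $k$, Lemma 1 and (8) give
$$
\|m_j\|^2\ge c\|K_j^{1/2}\beta_j\|^2-Cr_1\ge(c\omega^2-C)r_1.
$$
Hence ${\rm pr}(\hat G=G)\to1$.

*Estimation.* Take $(k,s)=(k_2,s_2)$ and $j\in G$. By (19),
$$
\|\hat K_j^{1/2}(\hat\beta_j-\hat P_{jk}\beta_j)\|^2=O_p(s^{\theta-\nu}+ks^\theta/n)=O_p(r_2).
$$
Using (10) at level $k$, we obtain $\|\hat K_j^{1/2}(\hat\beta_j-\beta_j)\|^2=O_p(r_2)$ and $\|\hat\beta_j-\beta_j\|^2=O_p(k^ar_2)=O_p(k^{1-2b})$. Lemma 1 allows $\hat K_j$ to be replaced by $K_j$.

If $1\le q\le k_2$, the map $\bar y\mapsto\hat\gamma$ has rank at most $q$ and squared norm at most $Cs^\theta$, with $s=\lceil(n/q)^{1/\nu}\rceil$. Thus
$$
\|\hat\gamma-\gamma\|^2=O_p\{s^\theta(s^{-\nu}+q/n)\}=O_p\{(q/n)^{1-\theta/\nu}\}.
$$
If $q>k_2$, the adjusted responses in Step 3 equal $z_i^{\rm T}\gamma+\epsilon_i$ plus a remainder with mean square $O_p(r_2)$. By Lemma 1, the sample covariance of $Z_S$ has eigenvalues at least $\kappa/2$. Hence $\|\hat\gamma-\gamma\|^2=O_p(q/n+r_2)$, and $r_2\asymp(k_2/n)^{1-\theta/\nu}$ by (4). The case $q=0$ is immediate. ∎

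### A·3. *Proof of Theorem* 2

It suffices to show that ${\rm pr}(\hat S=S)\to1$. Take $s=s_0$ and condition on the design as before. We first find an integer sequence $N'$ with $N'/\bar q\to\infty$ and
$$
\|\tilde Zv\|^2\ge c\|v\|^2\qquad(v\ \text{is } N'\text{-sparse}). \tag{20}
$$
If $\theta=0$, this follows from (11) with $N'=N$.

If $\theta>0$, then $\chi\to0$, and we apply Lemmas 1 and 2 with $N=\lceil\chi^{1/4}n/\log p\rceil$. Let the $ds$ columns of $H$ form an orthonormal basis of $\mathcal V_\emptyset$, and put
$$
\Phi(B)=\det\{H^*(I-\Pi_B^0)H\}.
$$
Then $\Phi(\emptyset)=1$, and (11) gives $\Phi(B)\ge(cs^{-\theta})^{ds}$ whenever $|B|\le N$. By the determinant formula for a rank-one update, each greedy addition satisfies
$$
\frac{\Phi(B\cup\{l\})}{\Phi(B)}=1-\frac{\|(\Pi_B-\Pi_B^0)\bar z_l\|^2}{\|(I-\Pi_B^0)\bar z_l\|^2}\le1-t/2,
$$
since $\|\bar z_l\|^2\le2$. Every set of size at most $N$ that the algorithm reaches therefore has
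$$
|B|\le Cs\log n/t=C\chi^{1/2}n/\log p=o(N).
$$
The sets grow one element at a time, so the final set obeys the same bound.

Take $N'=\lceil\bar q\chi^{-1/4}\rceil$, so that $N'=o(N)$ and $tN'\to0$. For $N'$-sparse $v$ supported outside $B$, Lemma 1 and the stopping rule give
$$
\|\tilde Zv\|^2=\|(I-\Pi_B^0)A(0,v)\|^2-\|(\Pi_B-\Pi_B^0)A(0,v)\|^2\ge(\kappa/2-tN')\|v\|^2.
$$
This proves (20).

We extend (20) by Maurey's sampling argument, as in the transfer principle of Oliveira (2016). For $v\ne0$, let $v^*$ be the average of $N'$ independent vectors, each equal to $\|v\|_1{\rm sgn}(v_l)\iota_l$ with probability $|v_l|/\|v\|_1$. Then $v^*$ is $N'$-sparse with mean $v$, and so
$$
c\|v\|^2\le E\|\tilde Zv^*\|^2\le\|\tilde Zv\|^2+2\|v\|_1^2/N'. \tag{21}
$$

The next part follows Zhang (2013). Let $S'=S\setminus B$, and let $v^o$ be the least squares coefficient of $\tilde y$ on the columns of $\tilde Z$ in $S'$. By (20), each $v_l^o-\gamma_l$, $l\in S'$, has the form $\langle g,e\rangle$, where $\|g\|\le C$ and $g$ does not depend on the errors. So does each entry of $\tilde Z^*(\tilde y-\tilde Zv^o)$, and the entries in $S'$ vanish. By (15) and the signal condition, with high probability,
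$$
\|\tilde Z^*(\tilde y-\tilde Zv^o)\|_\infty\le\lambda/2,\qquad\min_{l\in S'}|v_l^o|\ge2\omega^{1/4}\lambda.
$$

Suppose that $m=|F_{i-1}\triangle S'|\le q$, which holds for $i=1$, and put $u=v^{(i)}-v^o$. Comparing the objective at $v^{(i)}$ and $v^o$ gives
$$
\|\tilde Zu\|^2+\lambda\sum_{l\notin S'\cup F_{i-1}}|u_l|\le2\lambda\sum_{l\in F_{i-1}\triangle S'}|u_l|\le2\lambda m^{1/2}\|u\|.
$$
Thus $\|u\|_1\le4q^{1/2}\|u\|$, and (21) yields $\|u\|^2\le C\lambda^2m$. Each $l\in F_i\triangle S'$ has $|u_l|\ge\omega^{1/4}\lambda$. Hence
$$
|F_i\triangle S'|\le C\omega^{-1/2}m\le m/2,
$$
and the last set is $F=S'$.

Finally, $S\subset B\cup S'$ and $|B\cup S'|\le N$. By (11), in the $(s_0,B\cup S')$-fit each $\tilde\gamma_l-\gamma_l$ equals $\langle g,e\rangle$ with $\|g\|^2\le Cs_0^\theta$. Since $|B|\le e^h$, (15) gives $\max_{l\in B}(\tilde\gamma_l-\gamma_l)^2=O_p(r_0)$. Thresholding at $\omega r_0$ therefore recovers $S\cap B$ with high probability. ∎

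### A·4. *Proof of Theorem* 3

Each construction reduces to the experiment in which one observes
$$
(V_i,\ \vartheta^{\rm T}V_i+\epsilon_i)\quad(i=1,\ldots,n),\qquad V_i\sim N(0,I_D). \tag{22}
$$
The following lemma collects standard testing arguments (Ingster & Suslina, 2003; Tsybakov, 2009).

**LEMMA 4.** *In experiment* (22) *the following hold.*

(a) *If $\vartheta\in\{\alpha\iota_1,\ldots,\alpha\iota_D\}$, $D\to\infty$ and $n\alpha^2\le(2-\delta)\sigma^2\log D$, the average probability of identifying $\vartheta$ tends to zero.*

(b) *If $D\le n$ and $n\alpha^2\le\sigma^2/(4D^{1/2})$, every test of $\vartheta=0$ against $\vartheta\in\{\pm\alpha\}^D$ has maximal error probability at least $1/4$.*

(c) *If $n\alpha^2\le\sigma^2/4$, every estimator gets at least $D/8$ signs wrong with probability at least $1/7$, for some $\vartheta\in\{\pm\alpha\}^D$.*

*Proof.* Let $\Lambda_\vartheta$ be the likelihood ratio against $\vartheta=0$, and put $g=\alpha^2/\sigma^2$.

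(a) Under $\vartheta$, $\log\Lambda_\vartheta$ has mean $ng/2\le(1-\delta/2)\log D$ and variance $ng+ng^2/2=o(\log^2D)$. The average probability of success is at most ${\rm pr}_\vartheta(\Lambda_\vartheta>D^{1-\delta/4})+D^{-\delta/4}$. This tends to zero by Chebyshev's inequality.

(b) If two sign vectors agree in $D_+$ places and differ in $D_-$ places, Gaussian integration gives
$$
E_0(\Lambda_\vartheta\Lambda_{\vartheta'})=\{(1-2gD_+)(1+2gD_-)\}^{-n/2}\le\exp\{ng(D_+-D_-)+2ng^2D^2\},
$$
since $gD\le1/4$. The likelihood ratio of the uniform mixture thus has second moment at most $\exp(n^2g^2D/2+2ng^2D^2)<2$. The total variation distance is therefore at most $1/2$.

(c) Neighbouring sign vectors have Kullback–Leibler divergence $2ng\le1/2$, and hence total variation distance at most $1/2$. Under the uniform prior the expected number of wrong signs is at least $D/4$. That number is at most $D$, which gives the claim. ∎

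Throughout, $w_{jk}=k^{-a}$. Unless stated otherwise, the standardized scores and scalar covariates are independent standard normal variables, $\beta_j=\phi_{j1}$ and $\gamma=0$. Latent variables are revealed to the estimator, which can only help it.

*The dimension term in* (i). Let $Z_l=(1-\kappa)^{1/2}V_0+\kappa^{1/2}V_l$, where $V_0,\ldots,V_p$ are independent standard normal variables. Conditions (C1)–(C3) hold. Take $\gamma=\rho\iota_l$ with $\rho^2=(2-\delta)\sigma^2\log p/(\kappa n)$. After subtracting the part of the regression function common to all $l$, we have (22) with $D=p$ and $\alpha^2=\kappa\rho^2$. Lemma 4(a) applies.

*A collinear design.* Given integers $1\le D\le s$, put $J=\lceil s/D\rceil+1$, so that $s\le JD\le3s$. Let $t_1=1$, $t_i=(iD)^{-\theta}$ for $i\ge2$, and $\pi_i=(t_i-t_{i+1})^{1/2}$. Let $\zeta^{(i)}=(\zeta_{d,iD+1},\ldots,\zeta_{d,iD+D})^{\rm T}$ be the $i$th block of scores of $X_d$. For an orthogonal matrix $O$ and an independent $V\sim N(0,I_D)$, define
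$$
U=\sum_{i=1}^{J-1}\pi_iO\zeta^{(i)}+t_J^{1/2}V\sim N(0,I_D).
$$
In the scalar version, $U$ serves as $(Z_1,\ldots,Z_D)$. In the functional version, which needs $d\ge2$, it serves as $(\zeta_{1,D+1},\ldots,\zeta_{1,2D})$.

We check (C3) at an arbitrary level $s'$. If $s'\le D$, then $\Sigma_{s'}=I$. Otherwise let $i=\lceil s'/D\rceil$. The first $s'$ scores of $X_d$ meet only blocks with index less than $i$, so their cross-covariance with $U$ has squared norm at most $1-t_i$. Hence
$$
\lambda_{\min}(\Sigma_{s'})\ge1-(1-t_i)^{1/2}\ge t_i/2\ge2^{-\theta-1}(s')^{-\theta}.
$$

For $u\in\mathbb R^D$, add $u$ to the regression coefficients of $U$ and $-\pi_iO^{\rm T}u$ to those of $\zeta^{(i)}$, for $i<J$. The regression function changes by $t_J^{1/2}u^{\rm T}V$. We obtain (22) with $\vartheta=t_J^{1/2}u$, where $t_J\le s^{-\theta}$.

We use only vectors with $\|u\|=\rho$ and $\|O^{\rm T}u\|_\infty^2=\rho^2/D$, and in the functional version we take $O=I$. The slope bound in (C1) then holds provided that
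$$
\rho^2/D\le(2D)^{-\nu-1},\qquad\pi_i^2\rho^2/D\le(2iD)^{-\nu-1}\quad(2\le i<J).
$$
For $i\ge2$, $\pi_i^2/D\le\theta(iD)^{-\theta-1}$. When $\theta<\nu$, it therefore suffices that
$$
\rho^2\le c_0\min(D^{-\nu},s^{\theta-\nu}) \tag{23}
$$
for a small constant $c_0$. When $\theta\ge\nu$, it suffices that $\rho^2\le c_0D^{-\nu}$, whatever the value of $s$. Below, $c$ is taken sufficiently small.

*The collinearity term in* (i). Use the scalar version with $s=s_0$. Let $D$ be the largest power of two not exceeding $\min(p,r_0^{-1/\nu})$. Then $D\le s_0$, $D\to\infty$ and $\log D\asymp h$. Let $O$ be a normalized Hadamard matrix, and take $u=\rho\iota_l$ with $\rho^2=cr_0$. Condition (23) holds, and $n\alpha^2\le ns_0^{-\theta}\rho^2\le ch$. Lemma 4(a) applies. Using for each $n$ the construction with the larger effect proves (i).

*Part* (ii). Use the functional version with $D=k_1$ and $s=s_1$, starting from $\beta_1=0$. Take $u=0$ or $u\in\{\pm\rho D^{-1/2}\}^D$, with $\rho^2=cr_1$. Then $\|K_1^{1/2}\beta_1\|^2$ is $0$ or $cr_1$, respectively. By (4), condition (23) holds and
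$$
n\alpha^2\le ns^{-\theta}\rho^2/D\le CcD^{-1/2}.
$$
Lemma 4(b) applies.

*Part* (iii). For the slopes, use the functional version with $D=k_2$ and $s=s_2$, starting from $\beta_1=\phi_{11}$. Take $u\in\{\pm\rho D^{-1/2}\}^D$ with $\rho^2=cr_2$. Then (23) holds and $n\alpha^2\le Cc$. Each wrong sign contributes at least $\rho^2/D$ to $\|K_1^{1/2}(\hat\beta_1-\beta_1)\|^2$, and at least $D^a\rho^2/D$ to $\|\hat\beta_1-\beta_1\|^2$. Lemma 4(c) gives both bounds.

For $\gamma$, use the scalar version with
$$
D=\min(q,k_2),\qquad s=\max\{D,\lceil(n/D)^{1/\nu}\rceil\},\qquad\rho^2=c(D/n)^{1-\theta/\nu}.
$$
Take $O=I$ and $u\in\{\pm\rho D^{-1/2}\}^D$, starting from $\gamma_l=2$ for $l\le D$. Since $D\le k_2$, we have $s\asymp(n/D)^{1/\nu}$ and $(D/n)^{1-\theta/\nu}\le CD^{-\nu}$. Thus (23) holds and $n\alpha^2\le c$. Lemma 4(c) gives a loss of at least $\rho^2/8$.

The independent design, with $\gamma_l=2\pm\sigma/(2n^{1/2})$ for $l\le q$, similarly gives a loss of at least $\sigma^2q/(32n)$. The larger of these two bounds has the order stated in (9).

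*Part* (iv). Use the scalar version with $D=2$, a normalized Hadamard matrix $O$, and $u=\rho\iota_1$ or $u=\rho\iota_2$, where $\rho^2=c$. Choose $s$ so large that $ns^{-\theta}\to0$. The two models have different supports, and their Kullback–Leibler divergence tends to zero. ∎

## REFERENCES

BARRON, A., BIRGÉ, L. & MASSART, P. (1999). Risk bounds for model selection via penalization. *Probability Theory and Related Fields* **113**, 301–413.

CAI, T. T. & HALL, P. (2006). Prediction in functional linear regression. *Annals of Statistics* **34**, 2159–2179.

DAVIS, C. & KAHAN, W. M. (1970). The rotation of eigenvectors by a perturbation. III. *SIAM Journal on Numerical Analysis* **7**, 1–46.

FANG, Q., GUO, S. & QIAO, X. (2022). Finite sample theory for high-dimensional functional/scalar time series with applications. *Electronic Journal of Statistics* **16**, 527–591.

FRIEZE, A. & KANNAN, R. (1999). Quick approximation to matrices and applications. *Combinatorica* **19**, 175–220.

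GAO, M. & ARAGAM, B. (2025). Optimality and computational barriers in variable selection under dependence. arXiv:2510.03990.

GUO, X., LI, Y. & HSING, T. (2023). Variable selection and minimax prediction in high-dimensional functional linear model. arXiv:2310.14419.

HALL, P. & HOROWITZ, J. L. (2007). Methodology and convergence rates for functional linear regression. *Annals of Statistics* **35**, 70–91.

HSU, D., KAKADE, S. M. & ZHANG, T. (2012). A tail inequality for quadratic forms of subgaussian random vectors. *Electronic Communications in Probability* **17**, no. 52.

HUCKER, L. & WAHL, M. (2022). A note on the prediction error of principal component regression in high dimensions. arXiv:2212.04959.

INGSTER, Y. I. & SUSLINA, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. New York: Springer.

KELNER, J. A., KOEHLER, F., MEKA, R. & ROHATGI, D. (2023). Feature adaptation for sparse linear regression. arXiv:2305.16892.

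KNEIP, A., POSS, D. & SARDA, P. (2016). Functional linear regression with points of impact. *Annals of Statistics* **44**, 1–30.

KOLTCHINSKII, V. & LOUNICI, K. (2017). Concentration inequalities and moment bounds for sample covariance operators. *Bernoulli* **23**, 110–133.

KONG, D., XUE, K., YAO, F. & ZHANG, H. H. (2016). Partially functional linear regression in high dimensions. *Biometrika* **103**, 147–159.

LV, S., HE, X. & WANG, J. (2023). Kernel-based estimation for partially functional linear model: Minimax rates and randomized sketches. *Journal of Machine Learning Research* **24**. arXiv:2110.09042.

OLIVEIRA, R. I. (2016). The lower tail of random quadratic forms with applications to ordinary least squares. *Probability Theory and Related Fields* **166**, 1175–1194.

ROY, S., TEWARI, A. & ZHU, Z. (2022). High-dimensional variable selection with heterogeneous signals: A precise asymptotic perspective. arXiv:2201.01508.

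SHIN, H. (2009). Partial functional linear regression. *Journal of Statistical Planning and Inference* **139**, 3405–3418.

TSYBAKOV, A. B. (2009). *Introduction to Nonparametric Estimation*. New York: Springer.

WAINWRIGHT, M. J. (2009). Information-theoretic limits on sparsity recovery in the high-dimensional and noisy setting. *IEEE Transactions on Information Theory* **55**, 5728–5741.

YAN, S. & YAO, F. (2026). Functional linear regression from sparse to dense designs: a pooling-ridge method and minimax optimality. arXiv:2608.25468.

ZHANG, T. (2013). Multi-stage convex relaxation for feature selection. *Bernoulli* **19**, 2277–2293.
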